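# Sample Complexity of Learning Safe Sets for High Relative Degree Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many noisy measurements are needed to learn a controller that keeps an unknown control-affine system safe for all time on a nearly maximal set. The system has $n$ states, bounded inputs, Hölder smoothness $s$, and uniform relative degree $r\le s-1$. The learner may measure the state derivative at any safe state. It must cover every state that a model-based zero-order hold controller, with a fixed and sufficiently large update rate, can keep safe with margin $\varepsilon$. Up to logarithmic factors, the minimax number of measurements is $\varepsilon^{-2-n/s}$ for $r=1$, the same as for identifying the dynamics, and $\varepsilon^{-2-(n-1)/s}$ for every $r\ge2$. The learner needs neither $r$ nor a barrier function. For single-input systems with $r=n\ge2$, the same rate holds against arbitrary measurable inputs that keep the state in a fixed operating region.

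## 1. Introduction

Robots that operate close to their physical limits must often learn their dynamics from data. Measurements are costly, and any remaining model error has to be absorbed by giving up part of the operating range. A basic question is how many measurements it takes to give up only a margin $\varepsilon$. The question is most pressing for position constraints, which the input affects only through several integrators, that is, with *high relative degree*.

Control barrier functions (CBFs) enforce safety for known dynamics (Ames et al., 2017), including at high relative degree (Nguyen and Sreenath, 2016). Khojasteh et al. (2020) and Dhiman et al. (2020) combined them with Gaussian process models and self-triggered control. At relative degree $r$, their constraint involves $r-1$ derivatives of the learned model, which suggests that safety gets harder to learn as $r$ grows. Both $r$ and a valid CBF must be supplied, and Khojasteh et al. (2020) list finding them as an open problem. Castañeda et al. (2021) analyzed the feasibility of related constraints. Capone et al. (2025) obtained online safety, with a bound on the number of measurements, from a given CBF with a known margin. Lanza et al. (2026) designed model-free CBFs for any relative degree, assuming a sign-definite gain and no prescribed input bound.

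Without a given CBF, the safe set itself has to be learned. Fisac et al. (2019), Choi et al. (2025), and Oh et al. (2026) do this by guarding against a pointwise bound on the model error. Making such a bound uniformly smaller than $\varepsilon$ takes about $\varepsilon^{-2-n/s}$ noisy measurements (Stone, 1982). Sample complexity has also been studied for vector field estimation (Schötz and Siebel, 2024), reachable sets from sampled endpoints (Liu et al., 2026), and Lyapunov-based control (Koochakzadeh and Makin, 2026). The closest statistical work is that of Koltchinskii et al. (2007). They showed that noise averages out along a single uncontrolled trajectory whose speed is bounded below, which saves one dimension. We build on this effect. A controller, however, may hold the state still, or switch rapidly and follow the estimation errors. Either behavior defeats the averaging.

We make the following **contributions**. First, we show that a system of relative degree $r\ge2$ can be slow only on a thin set, and we design an experiment that exploits this without knowing $r$. Second, we construct a safe set and a self-triggered controller from the data, and we prove lower bounds for all adaptive experiments. The comparison is with controllers that make at most $J$ input updates per unit time. Under Assumption 1 below, with $J$ and the class constant $L$ fixed and large enough, and with failure probability $\delta\le\varepsilon$, the worst-case number of measurements has the following order.

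| Relative degree | Measurements |
|---|---|
| $r=1$ | $\varepsilon^{-2-n/s}\log(1/\delta)$ |
| $r=2<n$ | $\varepsilon^{-2-(n-1)/s}\log(1/\varepsilon)\log(1/\delta)$ |
| $r\ge3$ | $\varepsilon^{-2-(n-1)/s}\log(1/\delta)$ |

For $r=n=2$, the second row is an upper bound and the third is a lower bound. Finally, for single-input systems with $r=n$, we prove a bang-bang theorem that preserves output constraints and removes the restriction on $J$. Throughout, measurements are taken at freely chosen safe states, as with a simulator or a resettable experiment. **The appendix contains the notation, further remarks, and all proofs.**

## 2. Background

We study the system
$$\dot x=f(x)+g(x)u=F(x)\underline u,\qquad F=[\,f\;\;g\,],\quad \underline u=(1,u^\top)^\top, \tag{1}$$
with state $x\in\mathcal D=[-2,2]^n$ and input $u\in\mathcal U=[-1,1]^m$. The *safe set* is
$$\mathcal C=\{x\in\mathcal D: 0\le h(x)\le H\},$$
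where $h$ and $H\in[1,\infty]$ are known. The function $h$ only describes the constraint and need not be a CBF.

### 2.1. Known Dynamics: Relative Degree

Let $\eta_k=\mathcal L_f^{k-1}h$ and $\eta=(\eta_1,\dots,\eta_r)$. The system has *relative degree* $r$ if $\mathcal L_g\eta_k\equiv0$ for $k<r$ and $\mathcal L_g\eta_r$ never vanishes. Along any trajectory,
$$\dot\eta_k=\eta_{k+1}\quad(k<r),\qquad \dot\eta_r=\mathcal L_f\eta_r+\mathcal L_g\eta_r\,u. \tag{2}$$

### 2.2. Known Dynamics: Maximal Safe Sets

A *$J$-plan* is a step function $\pi:[0,1)\to\mathcal U$ with at most $J$ steps, called *holds*, of arbitrary lengths. A self-triggered controller reads the state at each integer time and selects a plan. Write $x_F(t;x,\pi)$ for the solution of (1) that starts at $x$.

**Definition 1.** A set $\mathcal S$ is *$(\varepsilon,J)$-invariant* if every $x\in\mathcal S$ has a $J$-plan $\pi$ such that
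$$B(x_F(t;x,\pi),\varepsilon)\subset\mathcal C\ \text{ for all }t\in[0,1],\qquad B(x_F(1;x,\pi),\varepsilon)\subset\mathcal S.$$

Unions of such sets are again $(\varepsilon,J)$-invariant, so there is a largest one, denoted $\mathcal K_{\varepsilon,J}(F)$. From this set, a controller that knows $F$ can keep clearance $\varepsilon$ forever, even if the state is displaced by $\varepsilon$ at the end of every plan.

## 3. Problem Statement

The matrix $F$ is unknown. The constants $s$ and $L\ge1$ below are known, but $r$ need not be.

**Assumption 1.**

1. The relative degree is $r\le s-1$, and $|\mathcal L_g\eta_r|\ge1/L$ on $\mathcal D$.
2. $\|F\|_{C^s(\mathcal D)}\le L$ and $\|h\|_{C^{s+1}(\mathcal D)}\le L$.
3. For $x\in\mathcal C$ and $0<\rho\le1$, the set $\mathcal C\cap B(x,\rho)$ contains an axis-parallel cube of side $\rho/L$.

A learner chooses pairs $(x_i,u_i)\in\mathcal C\times\mathcal U$, each depending on the earlier data, and observes
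$$F(x_i)\underline u_i+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,I_n)\ \text{independent}.$$
It solves a problem *with $N$ measurements* if, for every $F$ in the class considered, with probability at least $1-\delta$ it stops within $N$ measurements and meets the requirements.

**Problem 1.** Compute a model $\hat F$ that predicts the safe trajectories of all $J$-plans, simultaneously, to accuracy $O(\varepsilon)$.

**Problem 2.** Compute a set $\hat{\mathcal S}\supset\mathcal K_{\varepsilon,J}(F)$ and a controller under which every trajectory of (1) starting in $\hat{\mathcal S}$ remains in $\mathcal C$ for all $t\ge0$.

## 4. Speed-weighted Regression of System Dynamics

The model error in a small region matters in proportion to the time a trajectory spends there. During a hold, this time is governed by the least available speed
$$v(x)=\min_{u\in\mathcal U}|F(x)\underline u|.$$
By (2), the system can be slow only where $\eta_2,\dots,\eta_r$ are all small.

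**Lemma 1.** *Under Assumption 1, the smallest singular value of the Jacobian $D\eta$ is at least $c$ on $\mathcal D$, and $\operatorname{vol}\{x\in\mathcal D:v(x)\le t\}\le Ct^{r-1}$ for all $t>0$.*

We therefore estimate $v$ coarsely and then sample in inverse proportion to it. Put
$$\ell=\varepsilon^{1/s},\qquad \Lambda=\lambda_0\log\frac1{\varepsilon\delta},$$
where $\lambda_0$ is a large constant. Let $\psi_k$ be the tensor-product hat functions of the lattice $\ell\mathbb Z^n$ whose supports meet $\mathcal C$. They sum to one on $\mathcal C$. For each $k$, Assumption 1 provides a cube $Q_k\subset\mathcal C$ of side $\ell/L$ within distance $\ell$ of $\operatorname{supp}\psi_k$. Place in $Q_k$ an equispaced grid with $\lceil s\rceil+1$ nodes per coordinate.

A *round* in $Q_k$ measures each node once with each of the inputs $0,e_1,\dots,e_m$. This gives an unbiased estimate of $F$ at every node. The experiment has two stages.

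1. **Pilot.** Run $\lceil\Lambda\ell^{-2}\rceil$ rounds in each $Q_k$. Let $\hat v_k$ be the resulting plug-in estimate of $v$ at one fixed node of $Q_k$.
2. **Main stage.** Run $N_k$ fresh rounds in $Q_k$, where
$$N_k=\lceil\Lambda\varepsilon^{-2}\omega_k\rceil,\qquad \omega_k=\min\{1,J\ell/\hat v_k\}. \tag{3}$$
Let $F_k$ be the tensor-product polynomial that interpolates the averaged estimates, and set $\hat F=\sum_k\psi_kF_k$.

The cost is expressed through
$$\nu_r(\varepsilon,J)=\begin{cases}\varepsilon^{-n/s},& r=1,\\ J\varepsilon^{-(n-1)/s}\log(1/\varepsilon),& r=2,\\ J\varepsilon^{-(n-1)/s},& r\ge3.\end{cases}$$

**Theorem 1.** *Let Assumption 1 hold, and let $0<\varepsilon\le\varepsilon_0$, $0<\delta<1$, and $1\le J\le\varepsilon^{-1/s}$. With probability at least $1-\delta$, the experiment takes at most*
$$C\varepsilon^{-2}\,\nu_r(\varepsilon,J)\log\frac1{\varepsilon\delta} \tag{4}$$
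*measurements, and*
$$|x_{\hat F}(t;x,\pi)-x_F(t;x,\pi)|\le C_*\varepsilon$$
*for all $x$, all $J$-plans $\pi$, and all $t\le1$ such that both trajectories remain in $\mathcal C$ on $[0,t]$. Here $C_*\ge1$ is a constant.*

Where the system is fast and $J$ is fixed, the pointwise noise in $\hat F$ is of order $\varepsilon/\sqrt\ell$ up to logarithms. This is much larger than the prediction error, so the safety constraint should be placed on predicted trajectories.

## 5. Self-triggered Control with a Learned Safe Set

Run the experiment with $\varepsilon/(8C_*)$ in place of $\varepsilon$. For a small constant $c_1$, partition $\mathcal D$ into cubic cells of diameter at most $c_1\varepsilon$. Choose a finite set $\Pi$ of $J$-plans that approximates every $J$-plan to within $c_1\varepsilon$ in $L^1$.

Let $\mathcal S$ be a union of cells. Call $\pi\in\Pi$ *admissible* at the cell with center $\bar x$ if
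$$B(x_{\hat F}(t;\bar x,\pi),\varepsilon/2)\subset\mathcal C\ \text{ for all }t\in[0,1],\qquad B(x_{\hat F}(1;\bar x,\pi),\varepsilon/2)\subset\mathcal S. \tag{5}$$
Start from $\mathcal S=\mathcal D$ and repeatedly delete cells that have no admissible plan, as in the viability algorithm of Saint-Pierre (1994). Let $\hat{\mathcal S}$ be what remains. At each integer time, the controller applies any plan that is admissible at the current cell, for instance the one closest to a nominal input.

**Theorem 2.** *Under the hypotheses of Theorem 1, this learner solves Problem 2 with the number of measurements in (4).*

The learner uses neither $r$ nor any derivative of $\hat F$. The guarantee holds on a single event for all times and all choices of admissible plans. The next theorem shows that no other experiment or controller design has a better rate.

**Theorem 3.** *Fix $n$, $m$, $1\le r\le n$, and $s\ge r+1$, and let $h(x)=x_1+\frac12$. There are $L_0,J_0,c,\varepsilon_0>0$ such that the following holds for $L\ge L_0$, $J\ge J_0$, $\varepsilon\le\varepsilon_0$, and $\delta\le\frac14$, over the class in Assumption 1.*

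*(i) Solving Problem 2 requires at least $c\varepsilon^{-2}\nu_r(\varepsilon,1)\log(1/\delta)$ measurements, with the factor $\log(1/\varepsilon)$ omitted when $r=n=2$.*

*(ii) Estimating every entry of $F$ to within $\varepsilon$, uniformly on $\mathcal C$, requires at least $c\varepsilon^{-2-n/s}\log(1/\delta)$ measurements.*

*Both bounds hold even if the learner knows $r$ and may measure anywhere in $\mathcal D$.*

Thus, at a fixed update rate, safety is polynomially cheaper than identification exactly when $r\ge2$. The proof of (i) uses a system with a continuum of periodic orbits, each of which needs the full input range. A slight increase of the input gain near any one orbit makes that orbit safe, so the learner has to examine all of them.

## 6. Extension to Arbitrary Inputs at Full Relative Degree

A controller that switches arbitrarily fast might protect more states than $\mathcal K_{\varepsilon,J}(F)$. We now show that this gives no advantage when $m=1$ and $r=n$.

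Without state constraints, bounds on the number of switches go back to Sussmann (1979). With state constraints, optimal inputs can chatter even for a chain of integrators (Wang et al., 2024). We avoid this difficulty by replacing a trajectory with one whose output lies entirely on its safer side. For a chain of integrators, such envelopes belong to the Markov–Krein theory of moment problems (Karlin and Studden, 1966). The following is a nonlinear version.

**Theorem 4.** *Let Assumption 1 hold with $m=1$ and $r=n$. There is a constant $T_0>0$ with the following property. Let $x(\cdot)$ solve (1) on $[0,T]$, $T\le T_0$, with a measurable input in $[-1,1]$ and $x(0)\in[-\frac32,\frac32]^n$. Then there are solutions $x_+$ and $x_-$ with the same initial and final states as $x$, driven by $\pm1$-valued inputs with at most $n$ switches, such that*
$$h(x_-(t))\le h(x(t))\le h(x_+(t))\qquad\text{for all }t\in[0,T].$$

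Let $\mathcal V_\varepsilon(F)$ be the set of states from which some measurable input with $|u|\le1-\varepsilon$ achieves
$$x(t)\in[-1,1]^n,\qquad \varepsilon\le h(x(t))\le H-\varepsilon\qquad\text{for all }t\ge0.$$
This is the ordinary viability kernel in the operating region $[-1,1]^n$, with the input and output bounds tightened by $\varepsilon$. Its definition involves no sampling and no disturbances.

**Theorem 5.** *Let Assumption 1 hold with $m=1$ and $r=n\ge2$. There are constants $c_2$ and $J_1$, independent of $\varepsilon$, such that*
$$\mathcal V_\varepsilon(F)\subset\mathcal K_{c_2\varepsilon,J_1}(F)\qquad\text{for }\varepsilon\le\varepsilon_0.$$
*Hence Problem 2, with $\mathcal V_\varepsilon(F)$ in place of $\mathcal K_{\varepsilon,J}(F)$, can be solved with*
$$C\varepsilon^{-2-(n-1)/s}\log\frac1{\varepsilon\delta}$$
*measurements, times $\log(1/\varepsilon)$ if $n=2$, by a controller with at most $J_1$ holds per unit time. For $h$, $L$, and $\delta$ as in Theorem 3, every learner needs at least $c\varepsilon^{-2-(n-1)/s}\log(1/\delta)$ measurements for this task.*

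## 7. Example

Khojasteh et al. (2020) consider a pendulum that must avoid an angular sector. Allow general dynamics $\ddot\theta=a(\theta,\dot\theta)+b(\theta,\dot\theta)u$, where $a,b\in C^s$ are unknown, $s\ge3$, and $|b|$ is bounded below. Take $h$ proportional to the angle measured from one edge of the sector. After rescaling the state, Theorem 5 applies with $n=2$. Up to logarithms, $\varepsilon^{-2-1/s}$ measurements suffice to protect all of $\mathcal V_\varepsilon(F)$ under a torque limit. Identifying the model to accuracy $\varepsilon$ takes $\varepsilon^{-2-2/s}$ measurements in the worst case.

## 8. Conclusion

For sampled-data controllers with a fixed update rate, relative degree two or higher removes exactly one dimension from the cost of learning a maximal safe set. For single-input systems of full relative degree, this remains true against arbitrary inputs. We have not settled the comparison with arbitrary inputs when $r\ge2$ and either $r<n$ or $m>1$, the optimal dependence on $J$, or one logarithm when $r=n=2$. Collecting the measurements along a single safe trajectory is also left for future work.

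## Appendix A. Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $e_i$ for a coordinate vector. The Lie derivative is $\mathcal L$, and $\mathrm{ad}_fX=[f,X]$. The $C^s$ norm bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. All constants are positive and depend only on $n,m,s,L$. The constants $c$, $C$, and $\varepsilon_0$ may change from line to line.

## Appendix B. Remarks

The proofs of Theorems 1 and 2 do not use the form of $\mathcal C$. They apply to any closed subset of $\mathcal D$ that satisfies item 3 of Assumption 1, such as a set defined by several constraints. It is enough that some output $h$ satisfies items 1 and 2.

The main stage samples most densely where $v$ is small. At relative degree one, $v$ can vanish on an open set. The hard instances for $r=1$ in Theorem 3 are nearly at rest on such a set under the full input.

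## Appendix C. Proofs

### C.1. Proof of Lemma 1 (slow states)

Fix $x$ and a column $g_i$ with $|\mathcal L_{g_i}\eta_r(x)|\ge1/(L\sqrt m)$. For $k<r$ we have $\mathcal L_{[f,X]}\eta_k=\mathcal L_f\mathcal L_X\eta_k-\mathcal L_X\eta_{k+1}$. Induction on $j$ gives the standard identities (Isidori, 1995)
$$\mathcal L_{\mathrm{ad}_f^jg_i}\eta_k=\begin{cases}0,&j+k<r,\\(-1)^j\mathcal L_{g_i}\eta_r,&j+k=r.\end{cases}$$
Thus $D\eta\,[\,g_i,\ \mathrm{ad}_fg_i,\ \dots,\ \mathrm{ad}_f^{r-1}g_i\,]$ is anti-triangular, with determinant at least $c$ in absolute value. Both factors are bounded, which proves the first claim.

The second claim is trivial for $r=1$. For $r\ge2$, let $\Psi=(\eta_2,\dots,\eta_r)$. Since $\eta_{k+1}=\nabla\eta_k^\top F\underline u$ for every $u$ and $k<r$, we have $|\Psi|\le Cv$.

The Jacobian $D\Psi$ is Lipschitz and uniformly of rank $r-1$. We can therefore divide $\mathcal D$ into at most $C$ cubes, on each of which $\Psi$ is uniformly bi-Lipschitz in some $r-1$ of the coordinates when the others are fixed. Each such slice meets $\{|\Psi|\le Ct\}$ in measure at most $Ct^{r-1}$. Fubini's theorem completes the proof. $\square$

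### C.2. Proof of Theorem 1 (trajectory prediction)

The constants in the tail bounds below do not depend on $\lambda_0$, which is chosen last.

**Step 1: The number of measurements.** There are at most $C\ell^{-n}$ nodes. After $M$ rounds, each entry of a nodal estimate has a centered Gaussian error of variance at most $2/M$. By a union bound, with probability at least $1-\delta/3$ every $\hat v_k$ has error at most $\ell$. Condition on such a pilot. Since $v$ is Lipschitz,
$$|v(x)-\hat v_k|\le C\ell\qquad\text{for }x\in Q_k\cup(\mathcal D\cap\operatorname{supp}\psi_k). \tag{6}$$
In particular, $\hat v_k\le C$ and $\omega_k\ge c\ell$. As $s\ge2$, it follows that
$$N_k\ge c\Lambda\ell^{1-2s}\ge c\Lambda\ell^{-2}. \tag{7}$$
The two stages together thus take at most $C\Lambda\varepsilon^{-2}\sum_k\omega_k$ measurements.

For $r=1$, use $\sum_k\omega_k\le C\ell^{-n}$. In general, the cubes $Q_k$ have bounded overlap and volume $(\ell/L)^n$. So (6) and Lemma 1 give
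$$\#\{k:\hat v_k\le t\}\le C\ell^{-n}t^{r-1}\qquad\text{for }t\ge\ell.$$
Summing over dyadic ranges of $\hat v_k$,
$$\sum_k\omega_k\le C\ell^{-n}\sum_{j\ge0:\ 2^jJ\ell\le C}2^{-j}(2^jJ\ell)^{r-1}.$$
This is at most $CJ\ell^{1-n}\log(1/\ell)$ for $r=2$ and at most $CJ\ell^{1-n}$ for $r\ge3$. This proves (4).

**Step 2: Bias and noise.** By scaling, the Lagrange basis polynomials of $Q_k$ are bounded by $C$ on $\operatorname{supp}\psi_k$, and their gradients by $C/\ell$. Interpolation reproduces the Taylor polynomials of $F$. Hence, on $\mathcal C$,
$$\hat F=F+R+Z,\qquad |R|\le C\ell^s=C\varepsilon,\qquad Z=\sum_k\psi_kZ_k,$$
where the $Z_k$ interpolate the nodal errors and are independent. By (7), with probability at least $1-\delta/3$ all nodal errors are at most $\ell$. Call this event $\mathcal E$. On $\mathcal E$, the field $Z$ is bounded by $C\ell$ and is $C$-Lipschitz on $\mathbb R^n$.

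**Step 3: A single hold.** Let $\mathcal H$ be the deterministic set of triples $(x,u,\tau)$, with $\tau\le1$, for which the true trajectory from $x$ under the constant input $u$ stays in $\mathcal C$ on $[0,\tau]$. For such a triple, put
$$I(x,u,\tau)=\int_0^\tau Z(x(t))\underline u\,dt,$$
and let $T_k$ be the time spent in $\operatorname{supp}\psi_k$. We claim that
$$T_k\le C\ell/\hat v_k. \tag{8}$$

This is immediate from $T_k\le1$ unless $\hat v_k$ exceeds a large multiple of $\ell$. In that case, (6) shows that the speed in $\operatorname{supp}\psi_k$ is at least $\hat v_k/2$. The hold is an autonomous Lipschitz equation, so
$$|\dot x(t)-\dot x(t_0)|\le C|t-t_0|\,|\dot x(t_0)|.$$
Split $[0,\tau]$ into a bounded number of intervals on which $C|t-t_0|\le\frac12$. Suppose the trajectory is in $\operatorname{supp}\psi_k$ at a time $t_0$ in one of them. Throughout that interval, its component along $\dot x(t_0)$ increases at rate at least $\hat v_k/4$. The support has diameter at most $C\ell$, so (8) follows.

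Use $T_k\le\tau$ when $\omega_k=1$, and (8) otherwise. In both cases $T_k\le C(\tau+1/J)\omega_k$. Also $\sum_kT_k\le C\tau$. Each coordinate of $I$ is therefore a centered Gaussian variable with variance at most
$$C\sum_k\frac{T_k^2}{N_k}\le\frac{C\varepsilon^2}{\Lambda}\Big(\tau+\frac1J\Big)\sum_kT_k\le\frac{C\varepsilon^2}{\Lambda}\Big(\tau+\frac1J\Big)^2.$$
Consequently $\mathbb P\big(|I|>\frac\varepsilon2(\tau+1/J)\big)\le2ne^{-c\Lambda}$.

Choose a $(c\varepsilon/J)$-net inside $\mathcal H$ with at most $(CJ/\varepsilon)^{n+m+1}$ points. For large $\lambda_0$, with probability at least $1-\delta/3$ the bound $|I|\le\frac\varepsilon2(\tau+1/J)$ holds on the whole net. On $\mathcal E$, Grönwall's inequality shows that $I$ is $C$-Lipschitz on $\mathcal H$. With a small enough constant in the mesh, we obtain
$$|I(x,u,\tau)|\le\varepsilon(\tau+1/J)\qquad\text{on all of }\mathcal H. \tag{9}$$

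**Step 4: Plans.** Let $x(\cdot)$ and $\hat x(\cdot)$ be the true and predicted trajectories of a $J$-plan $\pi$. While both are in $\mathcal C$,
$$\hat x(t)-x(t)=\int_0^t\big[(F+Z)(\hat x)-(F+Z)(x)\big]\underline\pi+\int_0^tR(\hat x)\underline\pi+\int_0^tZ(x)\underline\pi.$$
The first integrand is at most $C|\hat x-x|$ in norm, and the second integral is at most $C\varepsilon$. Summing (9) over at most $J$ holds bounds the third by $2\varepsilon$. Grönwall's inequality gives the result. $\square$

### C.3. Proof of Theorem 2 (the learned safe set)

Work on the event of Theorem 1, where the prediction error is now at most $\varepsilon/8$. Let $x$ lie in a cell with center $\bar x$, and let $\pi,\pi'$ be $J$-plans within $c_1\varepsilon$ of each other in $L^1$. Consider
$$x_F(\cdot;x,\pi),\qquad x_F(\cdot;\bar x,\pi'),\qquad x_{\hat F}(\cdot;\bar x,\pi').$$
While all three are in $\mathcal C$, the first two differ by at most $\varepsilon/8$ if $c_1$ is small, by Grönwall's inequality. All three are then within $\varepsilon/4$ of one another. If one of them has clearance $\varepsilon/2$ throughout $[0,1]$, none can reach $\partial\mathcal C$, so the comparison holds on all of $[0,1]$.

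*Safety.* Let $x\in\hat{\mathcal S}$, and let $\pi=\pi'$ be admissible at its cell. By (5) and the comparison, the true trajectory stays in $\mathcal C$ and ends in $\hat{\mathcal S}$. Induction over the integer times proves safety.

*Coverage.* Let $\mathcal S'$ be the union of the cells that meet $\mathcal K_{\varepsilon,J}(F)$. In such a cell, choose $x\in\mathcal K_{\varepsilon,J}(F)$, its plan $\pi$ from Definition 1, and an approximation $\pi'\in\Pi$. The comparison gives
$$B(x_{\hat F}(t;\bar x,\pi'),\varepsilon/2)\subset B(x_F(t;x,\pi),\varepsilon).$$
So $\pi'$ satisfies (5) whenever $\mathcal S\supset\mathcal S'$, and no cell of $\mathcal S'$ is ever deleted. $\square$

### C.4. Proof of Theorem 3 (lower bounds)

The first lemma is the usual change-of-measure argument for adaptive experiments (see Kaufmann et al., 2016).

**Lemma 2.** *Let $F_0$ be a system, and let $F_\theta$ be systems indexed by a random parameter $\theta$. Suppose that $|F_\theta-F_0|\le C\varepsilon$ and that $\mathbb P(F_\theta(x)\ne F_0(x))\le\gamma$ for every $x$. Suppose that, for each $\theta$, some event determined by a given experiment with $N$ measurements has probability at most $\delta\le\frac14$ under $F_0$ and at least $1-\delta$ under $F_\theta$. Then $N\ge c\varepsilon^{-2}\gamma^{-1}\log(1/\delta)$.*

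*Proof.* Data processing and the chain rule for relative entropy give
$$(1-2\delta)\log\frac{1-\delta}\delta\le\frac12\,\mathbb E_{F_0}\sum_{i=1}^N|(F_\theta-F_0)(x_i)\underline u_i|^2.$$
The average of the right side over $\theta$ is at most $C\varepsilon^2\gamma N$. $\square$

We truncate a learner after $N$ measurements and let it return the empty set if it has not stopped. Suppose a state $x_\theta$ lies in $\mathcal K_{\varepsilon,J}(F_\theta)$, but no input keeps it safe under $F_0$. Then Lemma 2 applies to the event $\{x_\theta\in\hat{\mathcal S}\}$. The next lemma supplies such states.

**Lemma 3.** *For each $r\ge1$, there are a smooth system on $\mathbb R^r$,*
$$\dot z=(z_2,\dots,z_r,\ a(z)+b(z)u),\qquad b>0, \tag{10}$$
*a $\pm1$-valued input $u_*$ that is constant on each half of $[0,1)$, and a closed ball $\mathcal P$ in an affine subspace of dimension $d=\max\{r-1,1\}$, with the following properties. Here $z_p$ is the trajectory from $p\in\mathcal P$ under $u_*$, and $\Gamma_p=z_p([0,1])$.*

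*(a) $z_p(1)=p$ and $\Gamma_p\subset B(0,\frac14)$.*

*(b) Every trajectory from $\mathcal P$ with $\sup_t|u(t)|<1$ is unbounded.*

*(c) For $p$ uniform on $\mathcal P$, we have $\mathbb P(\operatorname{dist}(z,\Gamma_p)\le3\ell)\le C\ell^d$ for every $z$ and $\ell>0$.*

*(d) There are $J_0$ and $C_0$ such that, for small $\varepsilon$, every point of $B(p,\varepsilon)$ can be steered to $p$ at time $1$ by an input with at most $J_0$ steps, with $|u-u_*|\le C_0\varepsilon$ and $|z-z_p|\le C_0\varepsilon$ throughout.*

*Proof.* Write $z=(y,\dot y,\dots,y^{(r-1)})$ and $k=\lfloor(r-1)/2\rfloor$. Define
$$w=\mathcal Qy,\qquad \mathcal Q=\prod_{j=1}^k\Big(\frac{d^2}{dt^2}+(4\pi j)^2\Big).$$
Every solution of $\mathcal Qy=0$ has period $\frac12$.

*Odd $r$.* Here $w$ is a linear function of $z$, and the equation $\dot w=u-1$ has the form (10). Take $u_*=1$. Then $w$ is constant and every solution has period $\frac12$. If $\sup|u|<1$, then $w\to-\infty$, which is (b). For $r=1$, let $\mathcal P=[-\frac14,\frac14]$. For $r\ge3$, let $\mathcal P$ be a small $(r-1)$-dimensional ball, close to the origin and transversal to the flow of $u_*$. This flow is linear, so (a) holds.

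*Even $r$.* Here $w$ and $\dot w$ are linear functions of $z$. Let primes denote derivatives with respect to $\Omega t$, where $\Omega$ is chosen below, and impose
$$w''=-w+\beta w'+\kappa\rho u,\qquad \rho=\sqrt{w^2+w'^2},$$
with $\kappa>0$ small and $0\le\beta\le2\kappa$. Put $w=\rho\cos\phi$, $w'=-\rho\sin\phi$, and $e=\beta\sin\phi-\kappa u$. Then
$$\phi'=1+e\cos\phi\ge1-3\kappa,\qquad \frac{d\log\rho}{d\phi}=\frac{e\sin\phi}{1+e\cos\phi}.$$
The derivative of the last expression in $e$ has the sign of $\sin\phi$. Under $|u|\le\bar u$, the least increment of $\log\rho$ over a half-turn is therefore attained by $u=\bar u\operatorname{sign}(\sin\phi)$. It equals
$$\Delta(\beta,\bar u)=\int_0^\pi\frac{(\beta\sin\phi-\kappa\bar u)\sin\phi}{1+(\beta\sin\phi-\kappa\bar u)\cos\phi}\,d\phi,$$
which is strictly decreasing in $\bar u$. We have $\Delta(0,1)<0$ and $\Delta(2\kappa,1)=(\pi-2)\kappa+O(\kappa^2)>0$. Choose $\beta$ with $\Delta(\beta,1)=0$.

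Starting at $\phi=0$, the input $u=1$ now takes $(w,w')$ to its negative, in a time that does not depend on $\rho$. Choose $\Omega$ so that this happens at $t=\frac12$. Let $u_*$ be $1$ and then $-1$, extended periodically. Then $w(t+\frac12)=-w(t)$. Thus $y(t)+y(t+\frac12)$ is annihilated by $\mathcal Q$ and has period $\frac12$, which means that $y$ has period $1$.

Let $\mathcal P$ be a ball in the hyperplane $\{\dot w=0\}$ on which $w>0$. By homogeneity, (a) holds if $\mathcal P$ is close to the origin. If $|u|\le\bar u<1$, each half-turn increases $\log\rho$ by at least $\Delta(\beta,\bar u)>0$, which gives (b).

For small $\kappa$, no trajectory from $\mathcal P$ with $|u|\le1$ lets $\rho$ fall below half its initial value. We may therefore modify the gain $\kappa\rho$ near $\rho=0$ to make it smooth and positive. The system then has the form (10). Both vector fields $u=\pm1$ are transversal to $\mathcal P$, because $w''=(-1\pm\kappa)w\ne0$ there.

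*Property (c).* This is clear for $r=1$. For $r\ge2$, the map $(t,p)\mapsto z_p(t)$ is a forward flow from a transversal on $[0,\frac12]\times\mathcal P$. It is a backward flow from the same transversal on $[\frac12,1]\times\mathcal P$. Both are local diffeomorphisms, so the domain splits into finitely many pieces on which the map is bi-Lipschitz. On each piece, the values of $p$ for which $z_p$ enters $B(z,3\ell)$ form a set of diameter at most $C\ell$.

*Property (d).* Let $p_0$ be the center of $\mathcal P$. The linearization of (10) along $z_{p_0}$ is controllable, since $b>0$ allows any smooth variation of $y$ to be realized. Step functions are dense in $L^1$. Hence there are $r$ step functions on whose span the derivative of the endpoint map is invertible. The implicit function theorem gives (d) after shrinking $\mathcal P$ around $p_0$. $\square$

**Cutoffs.** Let $\ell=\varepsilon^{1/s}$, so that $\varepsilon/\ell\to0$. Given a set $\Gamma$, mollify the indicator of its $2\ell$-neighborhood at scale $\ell$. The resulting *cutoff* $\chi$ takes values in $[0,1]$, equals $1$ within distance $\ell$ of $\Gamma$, and vanishes beyond distance $3\ell$. Its derivatives of order $j$ are at most $C_j\ell^{-j}$. Every perturbation below therefore has size $O(\varepsilon)$ and $C^s$ norm $O(\varepsilon\ell^{-s})=O(1)$. All the systems have relative degree $r$ and satisfy Assumption 1 for $L\ge L_0$. Only the first input acts.

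**Part (i), without the logarithm.** Write $x=(z,\xi)\in\mathbb R^r\times\mathbb R^{n-r}$, with $\dot z_i=z_{i+1}$ for $i<r$. Let $\theta=(p,q)$ be uniform on $\mathcal P\times[-\frac12,\frac12]^{n-r}$, and let $\chi$ be the cutoff of $\Gamma_p\times\{q\}$. With $M=C_0+4$, define
$$\begin{aligned}F_0:&\quad\dot z_r=a+(1-\varepsilon)\,bu_1,&\dot\xi&=0,\\ F_\theta:&\quad\dot z_r=a+(1-\varepsilon+M\varepsilon\chi)\,bu_1,&\dot\xi&=-M\varepsilon\chi\,(\xi-q)/\ell.\end{aligned}$$
By (b), no input keeps $x_\theta=(p,q)$ safe under $F_0$.

We check that $\mathcal S=B(p,\varepsilon)\times B(q,\ell/2)$ is $(\varepsilon,J_0)$-invariant under $F_\theta$. Apply the input from (d) divided by $1+(M-1)\varepsilon$, which lies in $[-1,1]$. While $\chi=1$, the component $z$ follows the trajectory in (d), and $|\xi-q|$ does not increase. Since $C_0\varepsilon<\ell/2$, the state stays in the region where $\chi=1$. By (a), it also has clearance greater than $\varepsilon$. At time $1$ we have $z=p$ and
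$$|\xi-q|\le\tfrac\ell2e^{-M\varepsilon/\ell}\le\tfrac\ell2-\varepsilon.$$
This proves invariance, so $x_\theta\in\mathcal K_{\varepsilon,J}(F_\theta)$.

By (c), Lemma 2 applies with $\gamma=C\ell^{d+n-r}$. This is $C\ell^n$ for $r=1$ and $C\ell^{n-1}$ for $r\ge2$, as required.

**Part (i), the logarithm for $r=2<n$.** Let $F_0$ be
$$\dot z_1=z_2,\qquad\dot z_2=u_1,\qquad\dot\xi=\varepsilon e_1.$$
Every trajectory leaves $\mathcal D$. Choose $\theta=(\alpha,y_0,q)$ with independent components. The amplitude $\alpha$ is log-uniform on $[\sqrt\ell,\frac14]$, while $y_0$ and $q$ are uniform on $[0,\frac18]$ and $[-\frac12,\frac12]^{n-2}$.

The input with levels $\alpha,-\alpha,\alpha$ and switches at $\frac14$ and $\frac34$ takes $z=(y_0,0)$ back to itself at time $1$. During $[\frac18,\frac14]$, the trajectory traces the arc
$$\Gamma=\{z:\ z_1=y_0+z_2^2/(2\alpha),\ \ \alpha/8\le z_2\le\alpha/4\}.$$
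Let $\chi$ be the cutoff of $\Gamma\times\{q\}$. Obtain $F_\theta$ by setting $\dot\xi=\varepsilon e_1-64\,\varepsilon\chi\,(\xi-q)/\ell$.

Start in $\mathcal S=B((y_0,0),\varepsilon)\times B(q,\ell/2)$. Changing the first two input levels by $O(\varepsilon)$ steers $z$ exactly to $(y_0,0)$, within $O(\varepsilon)$ of the periodic orbit. Throughout, $|\xi-q|\le\ell/2+\varepsilon$, so $\chi=1$ during $[\frac18,\frac14]$. Hence
$$|\xi(1)-q|\le\tfrac\ell2e^{-8\varepsilon/\ell}+\varepsilon\le\tfrac\ell2-\varepsilon.$$
Thus $\mathcal S$ is $(\varepsilon,3)$-invariant. We take $x_\theta=(y_0,0,q)$ and enlarge $J_0$ to at least $3$.

If $\chi(z,\xi)\ne0$, then for small $\ell$,
$$\alpha\in[3z_2,9z_2],\qquad |y_0-z_1+z_2^2/(2\alpha)|\le4\ell,\qquad |q-\xi|\le3\ell.$$
For fixed $(z,\xi)$, the first condition has probability at most $C/\log(1/\ell)$. Given $\alpha$, the other two have joint probability at most $C\ell^{n-1}$. Lemma 2 applies with $\gamma=C\ell^{n-1}/\log(1/\ell)$.

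**Part (ii).** Take $F_0$ from the first construction, and let $\theta$ be uniform on $[-\frac14,\frac14]^n\subset\mathcal C$. Add $3\varepsilon$ times the cutoff of $\{\theta\}$ to the $r$th component of the drift. An estimate that is accurate to $\varepsilon$ at the point $\theta$ distinguishes the two systems. Lemma 2 applies with $\gamma=C\ell^n$. $\square$

### C.5. Proof of Theorem 4 (bang-bang envelopes)

We use a form of the Pólya factorization of disconjugate equations (see Coppel, 1971). We include the proof because the coefficients are only measurable.

**Lemma 4.** *Let $\dot w=A(t)w+\varphi(t)e_n$ on $[0,T]$, where $\varphi$ is integrable and $A$ is measurable with $|A|\le C$. Suppose $A_{i,i+1}=1$ and $A_{ij}=0$ for $j>i+1$. If $T$ is small in terms of $C$ and $n$, there is a Lipschitz lower triangular matrix $G(t)$ with positive diagonal such that $\tilde w=G^{-1}w$ satisfies*
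$$\dot{\tilde w}_i=\rho_i\tilde w_{i+1}\quad(i<n),\qquad\dot{\tilde w}_n=\rho_n\varphi, \tag{11}$$
*with continuous $\rho_i>0$. In particular, $\tilde w_1$ has the sign of $w_1$.*

*Proof.* Let $\dot X=AX$ with $X(0)=I$. For small $T$, the matrix $X$ stays near $I$. It then factors as $X=GR$, with $G$ as stated and $R$ Lipschitz and unit upper triangular. Differentiation gives
$$G^{-1}AG-G^{-1}\dot G=\dot RR^{-1}.$$
The left side vanishes above the superdiagonal, and the right side vanishes on and below the diagonal. The only nonzero entries are thus the superdiagonal ones, $\rho_i=G_{i+1,i+1}/G_{ii}$. Finally, $G^{-1}e_n=e_n/G_{nn}$. $\square$

By Lemma 1, $z=\eta(x)$ is a uniformly bi-Lipschitz $C^2$ chart on a ball of fixed radius around $x(0)$. In this chart, (1) has the form (10) with $a,b$ bounded in $C^1$. Replacing $u$ by $-u$ if necessary, we have $b\ge1/L$. For small $T_0$, all trajectories from $x(0)$ stay well inside a convex part of the chart's image.

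Among the trajectories with the given initial and final states, maximize $\int_0^Tz_1\,dt$. This set is nonempty. It is compact by Filippov's theorem, because the velocity sets are compact and convex. Let $(z^*,u^*)$ be a maximizer.

**Step 1: At most $n$ switches.** The maximum principle (Agrachev and Sachkov, 2004) gives a constant $\lambda$ and a costate $p(\cdot)$, not both zero, with
$$\dot p_1=-\lambda-\sigma_1p_n,\qquad\dot p_i=-p_{i-1}-\sigma_ip_n\quad(i\ge2).$$
Here $\sigma_i=\partial_ia(z^*)+\partial_ib(z^*)u^*$ is bounded. Moreover, $u^*=\operatorname{sign}p_n$ almost everywhere on $\{p_n\ne0\}$.

Lemma 4 applies to $w_i=(-1)^{i-1}p_{n+1-i}$, with $\varphi=(-1)^n\lambda$. Suppose $p_n$ had $n+1$ distinct zeros. By (11) and Rolle's theorem, $\tilde w_i$ would have at least $n+2-i$ zeros. Two zeros of $\tilde w_n$ force $\lambda=0$ and $\tilde w_n\equiv0$. Then $\tilde w_{n-1},\dots,\tilde w_1$ vanish in turn, contradicting $(\lambda,p)\ne0$. So $u^*$ is $\pm1$-valued with at most $n$ switches.

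**Step 2: Pointwise domination.** Let $(z,u)$ be the given trajectory, and now put $w=z^*-z$. By the mean value theorem, Lemma 4 applies with
$$\varphi=b(z)(u^*-u),\qquad\text{so that}\qquad\varphi\,u^*\ge0.$$
Every $\tilde w_i$ vanishes at $0$ and at $T$.

Suppose $\tilde w_i$ takes nonzero values of alternating signs at $j$ increasing times. These times cut $[0,T]$ into $j+1$ intervals, over which the increments of $\tilde w_i$ alternate in sign. For $i<n$, (11) then shows that $\tilde w_{i+1}$ alternates at $j+1$ times.

If $w_1$ took both signs, $\tilde w_n$ would therefore alternate at $n+1$ times. Then $\varphi$ would take alternating strict signs on sets of positive measure in $n+2$ consecutive intervals. Since $\varphi u^*\ge0$, this requires $n+1$ switches of $u^*$, contradicting Step 1.

So $w_1$ does not change sign. Optimality gives $\int w_1\ge0$, and hence $w_1\ge0$. This defines $x_+$. Minimizing the same integral gives $x_-$ in the same way. $\square$

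### C.6. Proof of Theorem 5 (arbitrary inputs)

Decrease $T_0$ so that $1/T_0$ is an integer and so that, over time $T_0$, both $x$ and $h(x)$ change by at most $\frac14$ along any trajectory. Set $J_1=(n+1)/T_0$ and
$$\mathcal S=\mathcal V_\varepsilon(F)+B(0,c_2\varepsilon).$$
We show that $\mathcal S$ is $(c_2\varepsilon,J_1)$-invariant when $c_2$ is small.

Let $x\in\mathcal S$, and choose $x^\circ\in\mathcal V_\varepsilon(F)$ with $|x-x^\circ|\le c_2\varepsilon$. Let $x^\circ(\cdot)$ and $u^\circ(\cdot)$ be a trajectory and input as in the definition of $\mathcal V_\varepsilon(F)$. This trajectory remains in $\mathcal V_\varepsilon(F)$.

**Step 1: Joining the reference trajectory.** Work in the chart $z=\eta(x)$ on $[0,T_0]$. Let $q$ be the polynomial of degree at most $2n-1$ for which $(q,\dot q,\dots,q^{(n-1)})$ equals $\eta(x)-\eta(x^\circ)$ at time $0$ and zero at time $T_0$. Its derivatives of order at most $n$ are bounded by $Cc_2\varepsilon$. The curve
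$$z=\eta(x^\circ(\cdot))+(q,\dot q,\dots,q^{(n-1)})$$
solves (10) with the input $u=(\dot z_n-a(z))/b(z)$, and $|u-u^\circ|\le Cc_2\varepsilon$. After time $T_0$, follow $x^\circ(\cdot)$.

For small $c_2$, this is a trajectory from $x$ to $x^\circ(1)$ with $|u|\le1$. It stays in $[-\frac32,\frac32]^n$ and satisfies $\varepsilon/2\le h\le H-\varepsilon/2$.

**Step 2: Replacing it by a plan.** Apply Theorem 4 on each of the $1/T_0$ consecutive intervals of length $T_0$. If $h\le H/2$ at the start of the interval, use $x_+$, which satisfies $\varepsilon/2\le h\le H-\frac14$. Otherwise use $x_-$, which satisfies $\frac14\le h\le H-\varepsilon/2$.

The pieces join to form a $J_1$-plan. Its trajectory lies in $[-\frac74,\frac74]^n$, and since $h$ is Lipschitz, it has clearance $c_2\varepsilon$ in $\mathcal C$. It ends at $x^\circ(1)\in\mathcal V_\varepsilon(F)$, and $B(x^\circ(1),c_2\varepsilon)\subset\mathcal S$. This proves the inclusion, and Theorem 2 gives the upper bound.

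**Step 3: The lower bound.** Use the first construction in Appendix C.4 with $r=n$. Under $F_\theta$, the orbit $\Gamma_p$ is followed with an input of magnitude $1/(1+(M-1)\varepsilon)\le1-\varepsilon$. Hence $p\in\mathcal V_\varepsilon(F_\theta)$, while no input keeps $p$ safe under $F_0$. Lemma 2 with $\gamma=C\ell^{n-1}$ completes the proof. $\square$
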